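# How Many Hold-out Units Does a Selective Randomization Test Need?

Claude

*Autonomous unpublished manuscript*

**Abstract.** A selective randomization test compares the observed treatment assignment with the assignments that lead to the same interim decision. To stabilize the test, some units are held out of that decision. We determine how many are needed. Let $\rho^2$ be the Pitman efficiency of the difference in means. If the share of hold-out units exceeds $1-\rho$, the test based on this statistic is consistent against every constant effect under every selection rule. If the share is smaller, there are a beneficial treatment and a selection rule for which the test declares harm with probability tending to one, although data splitting is consistent. This follows from a finite-sample threshold for general linear statistics and heterogeneous effects, together with an information inequality that holds at every effect size. For convex selection rules and small effects, the required share is $(1-\rho)/(1+\rho)$. We also obtain a dichotomy for confidence sets and a safeguard that works with any hold-out share.

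## 1 Introduction

Two of E. J. G. Pitman's contributions to statistics are usually taught together. Randomization makes a test exact whichever statistic is used (Pitman, 1937), and asymptotic relative efficiency measures the cost of choosing that statistic badly (Pitman, 1948). The cost is moderate: an analyst whose statistic has efficiency one half needs twice as many units, but reaches the right conclusion in the end.

In this article, we show that efficiency has a second role in adaptive experiments. Its square root is the largest share of the units that can safely inform an interim decision. Beyond that share, a randomization test that conditions on the decision remains exact, but collecting more data can make it certain of the wrong sign.

### 1.1 Overview of the Results

The selective randomization test of Freidling, Zhao and Gao (2024) re-randomizes an adaptive experiment among the assignments that reproduce its interim decisions. They recommend *hold-out units*, which enter the test but not the decisions, and leave open how many to use. Data splitting (Cox, 1975) tests on the hold-out units alone and is consistent for any positive share of them. One might expect the same of a test that uses more data.

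**Example 1.** The control outcomes in a subgroup are standard log-normal, and a therapy raises every outcome by $\Delta>0$. The trial continues with this subgroup if the first-stage Wilcoxon statistic exceeds a cut-off. The two stages have sizes in the ratio $5:4$, and the final test uses the pooled difference in means. For every sufficiently small $\Delta$, there is a fixed cut-off with the following property. As the trial grows, with probability tending to one, it continues and the selective test finds the therapy significantly *harmful*.

The reason is that the observed decision is exponentially rare under re-randomization. The reference distribution therefore concentrates on the easiest way of producing that decision by chance. In Example 1, such assignments have a first-stage difference in means up to about $1.87$ times the observed one, which outweighs the evidence in the second stage.

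We determine the largest exaggeration that any selection rule can cause (Theorem 1). For the difference in means, it is at most $\sigma\sqrt J$ at every effect size, where $\sigma^2$ is the variance of the outcome and $J$ its Fisher information for location. This bound is sharp (Theorem 2), and it leads to the design rule
$$
\text{share of hold-out units}\;>\;1-\frac1{\sigma\sqrt J}.
$$
Theorem 3 gives the corresponding threshold for convex rules such as the one in Example 1.

### 1.2 Related Work

Selecting on part of the data and testing on all of it is known as data carving; see Neufeld, Perry and Witten (2026) for a review. Fithian, Sun and Taylor (2017) show that data splitting is typically inadmissible in exponential families. The result closest to ours is due to Kivaranovic and Leeb (2020). For a Gaussian mean selected on a subsample mean, they show that the carved interval is always shorter than the splitting interval. In our terms, this is a case with $\rho=1$. Tian and Taylor (2018) and Panigrahi (2023) study the validity of Gaussian selective pivots for non-Gaussian data. Here, validity is exact and the question is power.

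Within randomization inference, Freidling et al. (2024) note that their test does not always beat data splitting, and they compare the two by simulation. Yanagi (2026) extends the test to interference and also studies power by simulation. Gao (2025) analyses the power of a procedure whose selection does not constrain the assignments in the tested subgroup. We know of no earlier power guarantee for selective randomization tests that covers all selection rules, and of no earlier hold-out threshold. The sign reversal contrasts with ordinary randomization tests, which remain valid for bounded null hypotheses (Caughey et al., 2023).

Several of our tools are borrowed. The upper bound adapts the change of measure behind the optimality of the likelihood ratio in Bahadur's sense (Raghavachari, 1970). The analysis of convex rules follows the idea of the conditional limit theorem of Csiszár (1984). Aras et al. (2019) use logarithmic Sobolev inequalities to bound mutual information by Fisher information. Summarizing a design by the point where limiting power jumps from one to zero is the idea of design sensitivity (Rosenbaum, 2004).

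### 1.3 Organization of the Article

Section 2 describes the experiment. Section 3 states the thresholds and their consequences, Section 4 evaluates them for common distributions, and Section 5 discusses what remains open. Complete proofs are in the Supplementary Material.

## 2 Experiments with Hold-out Units

### 2.1 Experimental Set-up and Notation

There are $n_1$ adaptive units (stage 1) and $n_2$ hold-out units (stage 2), both numbers positive and even. Unit $i$ has covariates $X_i$, potential outcomes $Y_i(0),Y_i(1)$ and observed outcome $Y_i$. We code treatment as $Z_i=+1$ and control as $Z_i=-1$. Let $\mathcal Z_k$ be the set of sign vectors for stage $k$ that sum to zero.

We test $\mathrm H_\tau: Y_i(1)-Y_i(0)=\tau$ for all $i$. Under this hypothesis, re-randomization leaves the adjusted data
$$W_i=(X_i,\;Y_i-\tau\mathbf 1\{Z_i=1\})$$
unchanged. For a score function $\psi$ and a weight $\gamma\in(0,1)$, the test statistic is
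$$
T(z)=\gamma T_1(z)+(1-\gamma)T_2(z),\qquad T_k(z)=\frac1{n_k}\sum_{i\in\text{stage }k}z_i\psi(W_i).
$$
We call $\gamma$ the *adaptive share* and define $n$ by $1/n=\gamma^2/n_1+(1-\gamma)^2/n_2$. The usual pooled statistic has $\gamma=n_1/(n_1+n_2)$ and $n=n_1+n_2$.

### 2.2 Assumptions

* **(A1)** $Z$ is uniform on $\mathcal Z_1\times\mathcal Z_2$ and independent of the units.
* **(A2)** The selection $S$ is a measurable function of the first-stage data and of a variable $U$ that is independent of $Z$ and the units.
* **(A3)** The triples $(X_i,Y_i(0),Y_i(1))$ are i.i.d., and $\psi(W_i)$ has variance $v^2\in(0,\infty)$.

The rule in (A2) may take any number of values and may combine several interim looks. In an enrichment trial with randomization stratified by subgroup, our units are those of the tested subgroup and $U$ contains the data of the others.

**Definition 1.** Let $A\subseteq\mathcal Z_1$ be the set of first-stage assignments that reproduce the observed $S$ when outcomes are imputed under $\mathrm H_\tau$ and $U$ is held fixed. Let $Z^*$ be uniform on $A\times\mathcal Z_2$. The selective randomization p-values are
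$$
P^+=\mathbb P\big(T(Z^*)\ge T(Z)\mid Z,W,U\big),\qquad P^-=\mathbb P\big(T(Z^*)\le T(Z)\mid Z,W,U\big).
$$

Both control the selective type-I error (Freidling et al., 2024). Assumption (A3) only serves to describe alternatives.

## 3 The Critical Adaptive Share

### 3.1 Arbitrary Selection Rules

Let $F_\pm$ be the law of $W_i$ given $Z_i=\pm1$, let $F=(F_++F_-)/2$, and write $Fh=\int h\,dF$. Define $m$ by $dF_\pm=(1\pm m)\,dF$, so that $m(W_i)=\mathbb E[Z_i\mid W_i]$. Put
$$
k(u)=\tfrac{1+u}2\log(1+u)+\tfrac{1-u}2\log(1-u),\qquad I=Fk(m),\qquad \mu=F[m\psi].
$$
Thus $I$ is the mutual information between $Z_i$ and $W_i$, and $\mu=\mathbb E\,T(Z)$. We consider alternatives with $\mu>0$, for which $P^+$ ought to be small. The case $\mu<0$ is symmetric.

**Definition 2.** The *reach* of the statistic and the *critical share* are
$$
\bar\mu=\sup\{F[g\psi]:\ |g|\le1,\ Fg=0,\ Fk(g)\le I\},\qquad \gamma^*=\mu/\bar\mu .
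$$

The reach is the largest mean that the statistic can have under any dependence between treatment and data that carries no more information than the true one. Since $g=m$ is allowed, $\gamma^*\le1$.

**Theorem 1.** *Assume (A1)–(A3) and let $\delta=\mu-\gamma\bar\mu$.*

*(i) If $\gamma<\gamma^*$, every selection rule satisfies $\mathbb E P^+\le 128\,v^2/(n\delta^2)$.*

*(ii) If $\gamma>\gamma^*$, there is a rule with values in $\{0,1\}$ for which both $\mathbb P(S=0)$ and $\mathbb EP^-$ are at most $2000\,v^2/(n\delta^2)$.*

Since $P^++P^-\ge1$, the test in (ii) asymptotically never rejects in the right direction and always rejects in the wrong one. For a fixed alternative, the transition occurs in a window of shares of width $O(n^{-1/2})$.

*Proof Sketch.* Conditional re-randomization preserves the uniform distribution. Hence it cannot produce an assignment that is much more surprising than the observed one, and this gives (i). For (ii), continue the trial if either the interim likelihood ratio or $T_1$ is large. The real data pass the first criterion, whereas most re-randomizations that continue pass the second. See Section S2. ∎

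### 3.2 The Difference in Means

The critical share depends on the unknown effect. For the most common statistic, we can minimize it over all effect sizes. Let $\psi(x,y)=y-c(x)$, where $c$ is zero or a fixed covariate adjustment.

* **(A4)** $Y_i(1)=Y_i(0)+\tau_0$. The residual $\epsilon_i=Y_i(0)-c(X_i)$ has variance $\sigma^2<\infty$ and an absolutely continuous conditional density $f(\cdot\mid X_i)$, with $J=\mathbb E\{(f'/f)(\epsilon_i\mid X_i)\}^2<\infty$.

The Pitman efficiency of the statistic relative to the best test is then $\rho^2=1/(\sigma^2J)$.

**Theorem 2.** *Under (A1)–(A4), $\gamma^*\ge\rho$ for every $\tau<\tau_0$, and $\gamma^*\to\rho$ as $\tau\uparrow\tau_0$. In particular, if $\gamma<\rho$, then for every rule and every $\Delta=\tau_0-\tau>0$,*
$$
\mathbb EP^+\le\frac{128}{n(1-\gamma/\rho)^2}\Big(1+\frac{4\sigma^2}{\Delta^2}\Big).\tag{1}
$$

*Proof Sketch.* The excess $\bar\mu-\mu$ is controlled by the error of predicting $Z_i$ from $W_i$ as if the residuals were Gaussian. We bound this error with the sharp logarithmic Sobolev inequality on two points. Its constant is a logarithmic mean, which cancels against a second logarithmic mean arising from the log-concavity of the Gaussian density. See Section S3. ∎

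### 3.3 Convex Selection Rules

The rule in Theorem 1(ii) uses the true likelihood ratio. In practice, a few statistics are monitored and compared with cut-offs. Write these as
$$V(z)=n_1^{-1}\sum_{i\in\text{stage }1}z_i\hat\varphi_i\in\mathbb R^d.$$
The scores $\hat\varphi_i$ may depend on all first-stage $W_j$, as ranks do. We require $n_1^{-1}\sum_i|\hat\varphi_i-\varphi(W_i)|^2\to0$ in probability for a fixed $\varphi\in L^2(F)^d$.

**Definition 3.** A sequence of rules is *$\varphi$-convex* if $A=\{z\in\mathcal Z_1:V(z)\in C\}$ for a possibly random convex set $C$, and the distance $r$ from $V(Z)$ to the complement of $C$ satisfies $1/r=O_p(\sqrt{n_1})$.

The last condition says that the observed statistics are not much closer than one standard error to a decision boundary. We also assume that the monitored scores do not separate the arms:

* **(A5)** $F[m\lambda]<F|\lambda|$ for every $\lambda=\beta_0+\beta^\top\varphi$ with $(\beta_0,\beta)\neq0$.

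Define
$$
\bar\mu_\varphi=\sup\big\{F[\psi\tanh\lambda]:\ \lambda=\beta_0+\beta^\top\varphi,\ \ F\tanh\lambda=0,\ \ F[\lambda(m-\tanh\lambda)]\ge0\big\}\tag{2}
$$
and $\gamma_\varphi=\mu/\bar\mu_\varphi\in(0,\infty]$.

**Theorem 3.** *Assume (A1)–(A3) and (A5). Fix the alternative and $\gamma$, and let $n_1,n_2\to\infty$.*

*(i) If $\gamma<\gamma_\varphi$, then $P^+\to0$ in probability for every $\varphi$-convex sequence of rules.*

*(ii) If $\gamma>\gamma_\varphi$, there are fixed $\beta$ and $b$ such that the rule $S=\mathbf 1\{\beta^\top V\ge b\}$ has $S\to1$ and $P^-\to0$ in probability.*

The proof is in Section S4.

*Remark.* Suppose that only the test statistic is monitored, so $\varphi=\psi$. If $\beta>0$, the constraints in (2) give $F[\psi\tanh\lambda]\le\mu$. If $\beta\le0$, then $F[\psi\tanh\lambda]\le0$. Hence $\gamma_\psi\ge1$, and any positive hold-out share suffices. This agrees with the good power in the simulations of Freidling et al. (2024), who select and test with the same statistic.

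### 3.4 Small Effects

For small effects, both thresholds have a geometric form. Let $F_-=F_0$ and $F_+=F_\Delta$ have densities $f_0$ and $f_\Delta$, and let $\bar f=(f_0+f_\Delta)/2$. The scores may depend on $\Delta$. We assume that, as $\Delta\downarrow0$,
$$
\frac{\sqrt{f_\Delta}-\sqrt{f_0}}{\Delta}\to\frac s2\sqrt{f_0},\qquad(\psi,\varphi)\sqrt{\bar f}\to(\psi_0,\varphi_0)\sqrt{f_0}\qquad\text{in }L^2.\tag{3}
$$
The first condition is differentiability in quadratic mean. Inner products below are in $L^2(F_0)$. We centre $\psi_0$ and $\varphi_0$, and let $\Pi$ be the projection onto the span of the coordinates of $\varphi_0$.

**Proposition 1.** *Suppose that (3) holds, $\langle\psi_0,s\rangle>0$, and $\varphi_0$ has a non-singular covariance matrix. Then (A5) holds for small $\Delta$, and*
$$
\gamma^*\to\rho:=\frac{\langle\psi_0,s\rangle}{\|\psi_0\|\|s\|},\qquad
\gamma_\varphi\to\frac{2\langle\psi_0,s\rangle}{\langle\Pi\psi_0,\Pi s\rangle+\|\Pi\psi_0\|\|\Pi s\|}\ \ge\ \frac{2\rho}{1+\rho}.
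$$
*Equality holds if the span contains $\psi_0/\|\psi_0\|+s/\|s\|$.*

The proof is in Section S5. Here $\rho^2$ is the Pitman efficiency of a general score $\psi$. Because Theorem 1 holds in finite samples, $\rho$ is the exact threshold along every sequence with $\Delta\to0$ and $n\Delta^2\to\infty$, however slowly the latter diverges.

### 3.5 Confidence Sets

Inverting the test gives the one-sided confidence set $\mathcal C=\{\tau:P^+(\tau)>\alpha\}$ for $\alpha\in(0,1)$. It need not be an interval, so we measure its accuracy by the Lebesgue measure of its part below $\tau_0$.

**Corollary 1.** *Assume (A1)–(A4), use the pooled difference in means with fixed $\gamma$, and let $n\to\infty$.*

*(i) If $\gamma<\rho$, the set $\mathcal C\cap(-\infty,\tau_0)$ has measure $O_p(n^{-1/2})$ for every sequence of rules.*

*(ii) If $\gamma>\rho$, there are binary rules and a fixed interval of positive length below $\tau_0$ that $\mathcal C$ contains with probability tending to one.*

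The proof is in Section S6.

### 3.6 A Safeguard

If a lower bound on $\rho$ is available, one can reduce $\gamma$ by down-weighting the first stage, without recruiting more units. Otherwise, a little more conditioning helps. Let $\hat v^2$ be the variance of $T_1(z)$ for uniform $z\in\mathcal Z_1$. For $\kappa>0$, put
$$G(z)=T_1(z)\,\mathbf 1\{|T_1(z)|>\kappa\hat v\},$$
and let $\tilde P^+$ be the p-value that conditions on both $S$ and $G$. Finer conditioning preserves selective validity.

**Proposition 2.** *Assume (A1)–(A3) and fix $\gamma$ and $\kappa$. For every rule, $\mathbb E|\tilde P^+-P^+|\le2/\kappa^2$ under $\mathrm H_\tau$. For every sequence of rules and alternatives with $\min(n_1,n_2)^{1/2}\mu/v\to\infty$, we have $\tilde P^+\to0$ in probability.*

The proof is also in Section S6.

## 4 Numerical Illustration

Suppose that the final test uses the difference in means and the interim analysis monitors the Wilcoxon statistic. Let $Y,Y'$ be independent control outcomes with density $f$. Then $\varphi_0$ is their centred distribution function, and
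$$\langle\psi_0,s\rangle=1,\quad\|\varphi_0\|^2=\tfrac1{12},\quad\langle\psi_0,\varphi_0\rangle=\tfrac14\mathbb E|Y-Y'|,\quad\langle\varphi_0,s\rangle=\textstyle\int f^2 .$$
Proposition 1 gives $1/\gamma_\varphi\to3\,\mathbb E|Y-Y'|\int f^2$. For log-normal outcomes, this limit is $3e^{3/4}\operatorname{erf}(1/2)/\sqrt\pi\approx1.865$, so $\gamma_\varphi\to0.536<5/9$.

Example 1 now follows from Theorem 3(ii). The coefficient $\beta$ in its proof is positive, because $F[\psi\tanh\lambda]>0$ and both scores are increasing.

**Table 1.** Critical hold-out share for the difference in means, computed from the formulas above. The column for all rules covers every effect size. The last two columns are limits for small effects.

| Control outcomes | $\rho^2$ | All rules | Convex rules, worst $\varphi$ | Wilcoxon cut-offs |
|---|---|---|---|---|
| Normal | $1$ | 0 | 0 | 0 |
| Logistic | $9/\pi^2$ | 4.5% | 2.3% | 0 |
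| Normal, with an ignored normal covariate ($R^2=1/2$) | $1/2$ | 29.3% | 17.2% | 0 |
| Laplace | $1/2$ | 29.3% | 17.2% | 11.1% |
| Student $t_3$ | $1/2$ | 29.3% | 17.2% | 12.3% |
| Log-normal | $1/\{2e^3(e-1)\}$ | 88.0% | 78.5% | 46.4% |

## 5 Discussion and Outlook

The validity of a selective randomization test does not depend on the test statistic, but its consistency does. The danger arises when the interim analysis extracts information that the final statistic ignores, for instance by using ranks or covariates. The two analyses should therefore be planned together.

Our results have three limits. First, the thresholds describe worst cases. The harmful rules and cut-offs depend on the alternative, and a particular rule may behave well above the threshold. Below the threshold, we prove consistency at the root-$n$ rate and do not claim dominance over data splitting.

Second, for convex rules we have the exact threshold at each alternative and its limit for small effects. We have not proved that small effects are least favourable, as we did for arbitrary rules in Theorem 2.

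Third, we have treated linear statistics and equal allocation. Under response-adaptive randomization, the assignment probabilities change along each re-randomized path, and the reach would have to account for this.

## Supplementary Material

### S1 Preliminaries

Write $N=n_1$ and $\psi_i=\psi(W_i)$, and let $Q$ be the uniform law on $\mathcal Z_1$. Vectors refer to stage 1 unless they are arguments of $T$ or $T_2$. The p-values are invariant under increasing affine changes of $\psi$. In Sections S1, S2 and S4 we therefore take $F\psi=0$ and $v=1$.

**Moments.** Given $Z$, the $W_i$ are independent and half come from each arm. Hence $\sum_ih(Z_i,W_i)$ has mean $N\,\mathbb Eh(Z_1,W_1)$ and variance at most $N\operatorname{Var}h(Z_1,W_1)$. This remains true if each term involves its own independent randomness.

For $z$ uniform on $\mathcal Z_k$, we have $\mathbb Ez_iz_j=-1/(n_k-1)$ when $i\ne j$. So $T_k(z)$ has conditional mean zero given the data, and
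$$\mathbb E\,T_k(z)^2\le2/n_k.\tag{4}$$

**Likelihood ratios.** For $y\in[-1,1]^N$, let $L_y(z)=\sum_i\log(1+z_iy_i)$. For a function $g$, we write $L_g$ when $y_i=g(W_i)$. If a sign $B$ has mean $u$, the inequality $x\log^2x\le(x-1)^2$ gives
$$\mathbb E\log(1+Bu)=k(u),\qquad\mathbb E\log^2(1+Bu)\le u^2\le2k(u).\tag{5}$$
We also use $\log(1+B\tanh\lambda)=B\lambda-\log\cosh\lambda$ and Young's inequality
$$u\lambda\le k(u)+\log\cosh\lambda,\quad\text{with equality at }u=\tanh\lambda.\tag{6}$$

**Balancing.** Given the data, draw independent signs $\tilde Z_i$ with means $y_i$, and let $D=\sum_i\tilde Z_i$. Obtain $Z'\in\mathcal Z_1$ by flipping $|D|/2$ uniformly chosen majority signs. Given $\tilde Z$, each sign is flipped with probability at most $|D|/N$. Applied to fair signs, this operation produces $Q$ by symmetry. A change of measure thus gives, conditionally on the data,
$$Q(E)\ge e^{-\ell}\,\mathbb P\big(Z'\in E,\ L_y(\tilde Z)\le\ell\big)\qquad\text{for all }E\subseteq\mathcal Z_1,\ \ell\in\mathbb R.\tag{7}$$

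**Tilting.** For $\eta\ge0$, let $c_\eta$ minimize $F\log\cosh(\eta\psi+c)$ over $c$, and call the minimum $K(\eta)$. Then $g_\eta=\tanh(\eta\psi+c_\eta)$ satisfies $Fg_\eta=0$. Put
$$t(\eta)=F[\psi g_\eta]=K'(\eta),\qquad j(\eta)=Fk(g_\eta)=\eta t(\eta)-K(\eta).$$
Implicit differentiation gives $t'=\min_bF[(1-g_\eta^2)(\psi-b)^2]\in(0,1]$ and $j'=\eta t'$. Therefore
$$t(\eta)\le\eta,\qquad j(\eta)\le\eta^2/2.\tag{8}$$
Since $0\le|\lambda|-\log\cosh\lambda\le\log2$, the function $t$ increases from $0$ to $t_\infty=\min_bF|\psi-b|$, and clearly $\bar\mu\le t_\infty$. By (6), $\eta\bar\mu\le I+K(\eta)$, that is,
$$I\ge j(\eta)+\eta\{\bar\mu-t(\eta)\}.\tag{9}$$

### S2 Proof of Theorem 1

**Lemma S1.** *For every rule and every $\varepsilon>0$, we have $\mathbb P(T_1(Z^*)\ge\bar\mu+3\varepsilon)\le5/(N\varepsilon^2)$.*

*Proof.* Suppose first that $\bar\mu+\varepsilon\ge t_\infty$. With the minimizing $b$, we have $T_1(Z^*)\le N^{-1}\sum_i|\psi_i-b|$. The right side has mean $t_\infty$ and variance at most $1/N$, so Chebyshev's inequality suffices.

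Otherwise, choose $\eta$ with $t(\eta)=\bar\mu+\varepsilon$ and put $g=g_\eta$. Then $\eta\ge\varepsilon$. Since $g$ is infeasible in Definition 2, $I<j(\eta)\le\eta^2/2$. Let $R=L_g(Z^*)-L_m(Z)$.

Consider the reference law $\mathbb P_0$ under which $(Z,W)\sim Q\otimes F^N$, with $U$ and $Z^*$ generated as before. The true law has density $e^{L_m(Z)}$ with respect to $\mathbb P_0$. Given $(W,U)$, the rule partitions $\mathcal Z_1$, and resampling within a cell preserves $Q$. Hence $(Z^*,W)\sim Q\otimes F^N$ under $\mathbb P_0$, and
$$\mathbb Ee^R\le\mathbb E_0e^{L_g(Z^*)}=(1+Fg)^{N/2}(1-Fg)^{N/2}=1.$$
Because $\sum_iZ_i^*=0$,
$$T_1(Z^*)=\frac R{N\eta}+\frac{L_m(Z)+\sum_i\log\cosh(\eta\psi_i+c_\eta)}{N\eta}.$$
The first term is at least $\varepsilon$ with probability at most $e^{-N\varepsilon^2}\le1/(N\varepsilon^2)$. The second term has mean $\{I+K(\eta)\}/\eta\le t(\eta)$. Its variance is at most $4/N$, by (5), the bound $2I\le\eta^2$, and the fact that $\log\cosh$ is 1-Lipschitz. Chebyshev's inequality completes the proof. ∎

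**Lemma S2.** *For every $\varepsilon>0$, some binary rule satisfies $\mathbb P(S=1,\ T_1(Z^*)\ge\bar\mu-5\varepsilon)\ge1-48/(N\varepsilon^2)$.*

*Proof.* If $\bar\mu<4\varepsilon$, take $S\equiv1$ and use (4). Otherwise, choose $\eta$ with $t(\eta)=\bar\mu-3\varepsilon$, so that $\eta\ge\varepsilon$. Put $g=g_\eta$, $j_1=j(\eta)+\eta\varepsilon$ and $u=(I-j_1)/2$. By (9), $u\ge\eta\varepsilon\ge\varepsilon^2$. By (8), $I\le2u+\tfrac32\eta^2$. Hence
$$2I/u^2\le7/\varepsilon^2.\tag{10}$$
Let $S=1$ if and only if $Z\in A_0\cup A_1$, where
$$A_0=\{z:L_m(z)\ge N(I-u)\},\qquad A_1=\{z:T_1(z)\ge t(\eta)-\varepsilon\}.$$

*Step 1: the data fall in $A_0$.* By (5) and (10), $\mathbb P(Z\notin A_0)\le2I/(Nu^2)\le7/(N\varepsilon^2)$.

*Step 2: $A_0$ is small.* We have $Q(A_0)\le e^{-N(I-u)}M$, where $M=\sum_zQ(z)e^{L_m(z)}$ is the density of $W$ with respect to $F^N$. Thus $\mathbb EM=\int M^2dF^N$. We compute this second moment by an expansion of the kind used by Han and Niles-Weed (2024).

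The products $\prod_{i\in E}m(W_i)$, for $E\subseteq\{1,\dots,N\}$, are orthogonal under $F^N$. On $\mathcal Z_1$ we have $\prod_i(1+xz_i)=(1-x^2)^{N/2}$. So the $Q$-mean of a product of $2l$ distinct signs is $(-1)^l\binom{N/2}l/\binom N{2l}$, and odd products have mean zero. Therefore
$$\mathbb EM=\sum_{l=0}^{N/2}\frac{\binom{N/2}l^2}{\binom N{2l}}(Fm^2)^{2l}\le1+\frac N2Fm^2\le1+NI.$$

*Step 3: $A_1$ is larger.* Apply the balancing construction with $y_i=g(W_i)$. Unconditionally, $L_g(\tilde Z)$ has mean $Nj(\eta)$ and variance at most $N\eta^2$. Likewise, $T_1(\tilde Z)$ has mean $t(\eta)$ and variance at most $1/N$.

Given $Z$, the variable $D-\tilde Z_i$ is independent of $W_i$. Its variance is at most $N-1$, and its mean lies in $[-1,1]$ because $Fg=0$. Hence $\mathbb E[D^2\psi_i^2]\le(\sqrt N+1)^2\le4N$. The Cauchy–Schwarz inequality over the flipped units now gives
$$\mathbb E\{T_1(Z')-T_1(\tilde Z)\}^2\le2N^{-3}\sum_i\mathbb E[D^2\psi_i^2]\le8/N.$$
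As $(1+\sqrt8)^2<15$, the event $\{Z'\in A_1,\ L_g(\tilde Z)\le Nj_1\}$ fails with probability at most $16/(N\varepsilon^2)$. By Markov's inequality and (7),
$$\mathbb P\big(Q(A_1)<\tfrac12e^{-Nj_1}\big)\le32/(N\varepsilon^2).\tag{11}$$

*Step 4: conclusion.* When $S=1$, the conditional probability of $Z^*\notin A_1$ is at most $Q(A_0)/Q(A_1)$. Outside the event in (11), this contributes at most
$$2(1+NI)e^{-Nu}\le\frac2{Nu}+\frac{2I}{Nu^2}\le\frac9{N\varepsilon^2}.$$
The three error terms sum to $48/(N\varepsilon^2)$, and $T_1\ge\bar\mu-4\varepsilon$ on $A_1$. ∎

To prove the theorem, write
$$T(Z^*)-T(Z)=\gamma\{T_1(Z^*)-\bar\mu\}-\delta+\xi,\qquad\xi=(1-\gamma)T_2(Z^*)-\{T(Z)-\mu\}.\tag{12}$$
The two terms of $\xi$ are uncorrelated, so $\mathbb E\xi^2\le3/n$ by (4). Note also that $\gamma^2/N\le1/n$.

For (i), use Lemma S1 with $\varepsilon=\delta/(4\gamma)$:
$$\mathbb EP^+\le\frac5{N\varepsilon^2}+\mathbb P(\xi\ge\delta/4)\le\frac{80+48}{n\delta^2}.$$
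For (ii), use Lemma S2 with $\varepsilon=|\delta|/(6\gamma)$. On the event of that lemma, (12) is positive unless $\xi\le-|\delta|/6$. The total failure probability is at most $36(48+3)/(n\delta^2)$. ∎

### S3 Proof of Theorem 2

Let $\mathcal L(p,q)=(p-q)/(\log p-\log q)=\int_0^1p^xq^{1-x}dx$ be the logarithmic mean. The sharp two-point logarithmic Sobolev inequality (Diaconis and Saloff-Coste, 1996, Appendix) states that, for $q_\pm>0$ and $h_\pm\ge0$,
$$
\sum_\pm q_\pm h_\pm\log\frac{h_\pm}{\bar h}\le\frac{q_+q_-}{\mathcal L(q_+,q_-)}\big(\sqrt{h_+}-\sqrt{h_-}\big)^2,\qquad\bar h=\frac{q_+h_++q_-h_-}{q_++q_-}.\tag{13}
$$
It is usually stated for $q_++q_-=1$, and the general case follows by scaling. The constant equals $1/\mathcal L(1/q_+,1/q_-)$.

**Lemma S3.** *Let $f$ be an absolutely continuous density with finite variance and finite Fisher information. Let $\theta,a>0$ and $q(y)=e^{-\theta y^2/2}$. Put $f_\pm(u)=f(u\mp a)$ and $q_\pm(u)=q(u\mp a)$. Then*
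$$
\frac12\int\sum_\pm f_\pm\log\frac{f_\pm/(f_++f_-)}{q_\pm/(q_++q_-)}\,du\ \le\ \frac{a^2}2\int\Big(\frac{f'}f(y)+\theta y\Big)^2f(y)\,dy.
$$

*Proof.* Finite Fisher information implies that $w=\sqrt{f/q}$ is locally absolutely continuous. Since $1/q$ is log-convex,
$$\int_{u-a}^{u+a}\frac{dy}{q(y)}\le2a\,\mathcal L(1/q_+,1/q_-).$$
By the Cauchy–Schwarz inequality,
$$\{w(u+a)-w(u-a)\}^2\le2a\,\mathcal L(1/q_+,1/q_-)\int_{u-a}^{u+a}(w')^2q.$$
Apply (13) with $h_\pm=f_\pm/q_\pm$. The logarithmic means cancel, so the sum in the lemma is at most $2a\int_{u-a}^{u+a}(w')^2q$. Integrating over $u$ bounds the left side of the lemma by $2a^2\int(w')^2q$. Finally, $(w')^2q=\frac14(f'/f+\theta y)^2f$. ∎

Let $a=\Delta/2$. After subtracting constants, $\mathbb E\epsilon_i=0$ and $\psi(W_i)=\epsilon_i+aZ_i$. Thus $\mu=a$ and $v^2=\sigma^2+a^2$.

Apply Lemma S3 to $f(\cdot\mid x)$ and average over $x$. With $\eta=\theta a$, we have
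$$\frac{f_\pm}{f_++f_-}=\frac{1\pm m}2,\qquad\frac{q_\pm}{q_++q_-}=\frac{1\pm\tanh(\eta u)}2.$$
The left side of the lemma therefore averages to $I-\eta a+F\log\cosh(\eta\psi)$. Integration by parts gives $\mathbb E[\epsilon_i(f'/f)(\epsilon_i\mid X_i)]=-1$. Together with (6), this yields
$$\eta\bar\mu\le I+F\log\cosh(\eta\psi)\le\eta a+\frac{a^2}2(J-2\theta+\theta^2\sigma^2)=\frac{a^2}2(J+\theta^2\sigma^2).$$
Choosing $\theta=\sqrt J/\sigma$ gives $\bar\mu\le a\sigma\sqrt J$, that is, $\gamma^*\ge\rho$. Hence $\delta\ge a(1-\gamma/\rho)$, and (1) follows from Theorem 1(i).

A location family with finite Fisher information is differentiable in quadratic mean with $s=-f'/f$. The second moment of $\psi$ converges as $\Delta\downarrow0$, so (3) holds for $\psi$. The first limit in Proposition 1 then gives $\gamma^*\to1/(\sigma\sqrt J)$. ∎

### S4 Proof of Theorem 3

The empirical law of $(Z_i,\psi_i,\hat\varphi_i)$ converges in probability, weakly and with second moments, to the law of $(Z_1,\psi(W_1),\varphi(W_1))$. Moreover, the event $r\ge r_0/\sqrt N$ has probability arbitrarily close to one for small $r_0>0$ and large $N$. It therefore suffices to argue along deterministic sequences of data with this convergence and this margin.

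Extend $T_1$ and $V$ linearly to $[-1,1]^N$. Put $H(y)=N^{-1}\sum_ik(y_i)$ and $\|y\|_N^2=N^{-1}\sum_iy_i^2$. Let $y^*$ minimize $H$ over the compact convex set
$$\mathcal K=\Big\{y\in[-1,1]^N:\ \sum_iy_i=0,\ V(y)\in\bar C\Big\}.$$
Since $k''\ge1$,
$$H(y)\ge H(y^*)+\tfrac12\|y-y^*\|_N^2\qquad\text{for }y\in\mathcal K.\tag{14}$$

*Step 1: $Q(A)\ge\exp\{-NH(y^*)-o(N)\}$.* Fix $\theta\in(0,1)$ and let $y=(1-\theta)y^*+\theta Z$. By convexity, $H(y)\le H(y^*)+\theta\log2$, and $C$ contains the open ball of radius $\theta r_0/\sqrt N$ around $V(y)$. Apply the balancing construction to $y$.

The vector $N^{-1/2}\sum_i(\tilde Z_i-y_i)(1,\hat\varphi_i)$ has bounded covariance, and $\max_i|\hat\varphi_i|=o(\sqrt N)$. By Lindeberg's theorem, all its subsequential limits are centred normal laws, possibly degenerate. So for any $\kappa>0$, its norm is below $\kappa$ with probability bounded away from zero.

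On this event, balancing changes $V$ in conditional mean by at most $2|D|N^{-2}\sum_i|\hat\varphi_i|=O(\kappa/\sqrt N)$. For small $\kappa$, it follows that $\mathbb P(Z'\in A)$ is bounded away from zero. By (5), $L_y(\tilde Z)\le NH(y)+N^{2/3}$ with probability tending to one. Apply (7) and let $\theta\downarrow0$.

*Step 2: $T_1(Z^*)-T_1(y^*)\to0$ in probability.* Otherwise, for some $\kappa>0$ and one choice of sign, the set
$$A'=\{z\in A:\pm(T_1(z)-T_1(y^*))>\kappa\}$$
has $Q(A')\ge\kappa Q(A)$ along a subsequence. Its barycentre $\bar y$ lies in $\mathcal K$, and subadditivity of entropy gives $\log|A'|\le N\log2-NH(\bar y)$. Since $|\mathcal Z_1|\ge2^N/(N+1)$, Step 1 implies $H(\bar y)\le H(y^*)+o(1)$. By (14) and the Cauchy–Schwarz inequality, $T_1(\bar y)-T_1(y^*)\to0$. This contradicts the definition of $A'$.

*Step 3: proof of (i).* For small $\kappa>0$, the point $(1-\kappa)Z$ lies in $\mathcal K\cap(-1,1)^N$. Because $k'=\operatorname{artanh}$ is infinite at $\pm1$, the minimizer $y^*$ also lies in $(-1,1)^N$.

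Perturbing $y^*$ in directions that preserve $\sum_iy_i$ and $V(y)$ shows that $y_i^*=\tanh\lambda_i$, where $\lambda_i=\beta_{0N}+\beta_N^\top\hat\varphi_i$. Perturbing it towards $Z$ gives
$$N^{-1}\sum_i\lambda_i(Z_i-\tanh\lambda_i)\ge0.\tag{15}$$
As $\lambda\tanh\lambda\ge|\lambda|-1$, we obtain $N^{-1}\sum_i(|\lambda_i|-Z_i\lambda_i)\le1$. By (A5) and compactness of the unit sphere, the coefficients $(\beta_{0N},\beta_N)$ are bounded.

By (15) and $\sum_iy_i^*=0$, every limit point of the coefficients is feasible in (2). Hence $\limsup T_1(y^*)\le\bar\mu_\varphi$. Since $T(Z^*)-T(Z)=\gamma T_1(Z^*)-\mu+o_p(1)$ by (12), Step 2 proves (i).

*Step 4: proof of (ii).* Choose a feasible $\lambda=\beta_0+\beta^\top\varphi$ in (2) and $\kappa>0$ such that
$$\gamma\big(F[\psi\tanh\lambda]-\sqrt{2\kappa}\big)>\mu.$$
Set $b=F[\lambda\tanh\lambda]-\kappa$. Then $\beta^\top V(Z)\to F[m\lambda]\ge b+\kappa$. So $S\to1$, and the rule is $\varphi$-convex.

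Put $\lambda_i=\beta_0+\beta^\top\hat\varphi_i$ and $g_i=\tanh\lambda_i$. The average $\bar g$ tends to zero, so the vector $(g-\bar g)/(1+|\bar g|)$ eventually lies in $\mathcal K$. Uniform continuity of $k$ gives $H(y^*)\le H(g)+o(1)$. On the other hand,
$$H(y^*)\ge H(g)+N^{-1}\sum_i\lambda_i(y_i^*-g_i)+\tfrac12\|y^*-g\|_N^2,$$
and the middle term is at least $-\kappa-o(1)$ because $y^*\in\mathcal K$. Hence $\|y^*-g\|_N^2\le2\kappa+o(1)$, and
$$\liminf T_1(y^*)\ge F[\psi\tanh\lambda]-\sqrt{2\kappa}>\mu/\gamma.$$
Step 2 and (12) give $P^-\to0$. ∎

### S5 Proof of Proposition 1

We have
$$\frac m\Delta\sqrt{\bar f}=\frac{\sqrt{f_\Delta}-\sqrt{f_0}}\Delta\cdot\frac{\sqrt{f_\Delta}+\sqrt{f_0}}{2\sqrt{\bar f}}\to\frac s2\sqrt{f_0}\quad\text{in }L^2,$$
because the second factor is bounded and tends to one in $F_0$-measure. We repeatedly use generalized dominated convergence in the following form. If $h_\Delta\to h_0$ in $F_0$-measure and $|h_\Delta|$ is bounded by a constant times $1+|\psi|+|\varphi|+|m|/\Delta$, then $h_\Delta\sqrt{\bar f}\to h_0\sqrt{f_0}$ in $L^2$.

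Since $k(u)\le u^2$ and $k(u)\sim u^2/2$ at zero,
$$\mu/\Delta\to\tfrac12\langle\psi_0,s\rangle,\qquad I/\Delta^2\to\tfrac18\|s\|^2,\qquad v\to\|\psi_0\|.$$

*Arbitrary rules.* The bound $u^2\le2k(u)$ gives $\bar\mu\le v\sqrt{2I}$. Conversely, let $h$ be bounded and centred with $\|h\|<\|s\|$. Then $g=\frac\Delta2(h-Fh)$ is feasible for small $\Delta$, and $F[g\psi]/\Delta\to\frac12\langle h,\psi_0\rangle$. Hence $\bar\mu/\Delta\to\frac12\|\psi_0\|\|s\|$, and $\gamma^*\to\rho$.

*Convex rules.* Consider the functions $u=\beta_0+\beta^\top\varphi$ with unit coefficient vectors. Uniformly over them, $F|u|$ stays bounded away from zero and $F[mu]=O(\Delta)$. This gives (A5).

If $\lambda=xu$ is feasible in (2) and $x>0$, then $F[u\tanh(xu)]\le F[mu]=O(\Delta)$. The left side is increasing in $x$ and stays bounded away from zero for fixed $x$, so $x\to0$. It then equals $x\{Fu^2+o(1)\}$, so $x=O(\Delta)$.

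Along subsequences, the coefficients of $2\lambda/\Delta$ therefore converge to those of some $h\in\operatorname{span}(1,\varphi_0)$. The constraints become $F_0h=0$ and $\|h\|^2\le\langle h,s\rangle$, and the objective divided by $\Delta$ tends to $\frac12\langle\psi_0,h\rangle$.

Conversely, let $h=\beta^\top\varphi_0$ satisfy $\|h\|^2<\langle h,s\rangle$. By the intermediate value theorem, some $\lambda=\frac\Delta2\beta^\top\varphi+\beta_0$ with $\beta_0=o(\Delta)$ has $F\tanh\lambda=0$. It meets the other constraint for small $\Delta$.

The limiting feasible set is thus the ball in the span of $\varphi_0$ with centre $\Pi s/2$ and radius $\|\Pi s\|/2$. Maximizing over this ball gives
$$\bar\mu_\varphi/\Delta\to\tfrac14\big(\langle\Pi\psi_0,\Pi s\rangle+\|\Pi\psi_0\|\|\Pi s\|\big).$$
The ball is contained in $\{h\in L^2(F_0):\|h\|^2\le\langle h,s\rangle\}$. On this larger set, $\langle\psi_0,h\rangle$ has maximum $\frac12(1+\rho)\|\psi_0\|\|s\|$, attained at a multiple of $\psi_0/\|\psi_0\|+s/\|s\|$. This proves the inequality and the case of equality. ∎

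### S6 Proofs of Corollary 1 and Proposition 2

*Proof of Corollary 1(i).* We use the notation of Section S3. If $a>\max_i|\epsilon_i|$, with the maximum over both stages, then every $\psi_i$ has sign $Z_i$. So $Z$ is the unique maximizer of $T$, and $P^+\le1/|\mathcal Z_2|\le\alpha$ for large $n$. Since $\max_i|\epsilon_i|=o_p(\sqrt n)$, we may restrict attention to $\Delta\le\sqrt n$. By (1), Markov's inequality and Fubini's theorem, this part of $\mathcal C$ has expected measure at most a constant times
$$\int_0^{\sqrt n}\min\Big\{1,\frac1n+\frac1{n\Delta^2}\Big\}\,d\Delta=O(n^{-1/2}).\qquad∎$$

*Proof of Corollary 1(ii).* By Theorem 2, we can fix $\tau'<\tau_0$ with $\gamma^*<\gamma$. All objects below are computed at $\tau'$, with $\psi$ normalized as in Section S1. Choose $\eta$ with $\mu/\gamma<t(\eta)<\bar\mu$. Then $j(\eta)<I$ by (9).

Shrink $m$ slightly and approximate it in $L^1(F)$. This yields a function $\tilde m$ with $\sup|\tilde m|<1$ that is Lipschitz in the outcome, uniformly in the covariates, and satisfies
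$$\tilde I:=\mathbb E\log\{1+Z_1\tilde m(W_1)\}>j(\eta).$$
Fix $t_0\in(\mu/\gamma,t(\eta))$ and $\ell\in(j(\eta),\tilde I)$. Let $S=1$ if and only if $T_1(Z)\ge t_0$ or $L_{\tilde m}(Z)\ge N\ell$. Then $\mathbb P(S=1)\to1$.

Outcomes imputed under $\mathrm H_\tau$ and $\mathrm H_{\tau'}$ differ by at most $|\tau-\tau'|$. So for each $\kappa>0$, there is a fixed interval around $\tau'$ on which the test statistic changes by at most $\kappa$, uniformly in $z$. We can choose this interval so that, when $S=1$, the reference set $A_\tau$ also satisfies
$$\{T_1\ge t_0+\kappa\}\subseteq A_\tau\subseteq\{T_1\ge t_0-\kappa\}\cup\{L_{\tilde m}\ge N(\ell-\kappa)\}.$$

The proof of (11) applies to any $\eta,\varepsilon>0$. For small $\kappa$, it shows that the set on the left has $Q$-mass at least $\frac12e^{-N(j(\eta)+\eta\kappa)}$ with probability tending to one. By Markov's inequality for fair signs, the last set has $Q$-mass at most $(N+1)e^{-N(\ell-\kappa)}$, which is exponentially smaller for small $\kappa$.

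Thus $T_1(Z^*)\ge t_0-\kappa$ with conditional probability tending to one, uniformly over the interval. Taking $\kappa$ so small that $\gamma t_0-\mu>3\kappa$, we conclude from (12) that $P^+(\tau)\to1$ in probability, uniformly over the interval. ∎

*Proof of Proposition 2.* Let $E=\{z:|T_1(z)|>\kappa\hat v\}$, so that $Q(E)\le1/\kappa^2$. If $Z\notin E$, the new reference set is $A\setminus E$. Hence
$$|\tilde P^+-P^+|\le\mathbf 1\{Z\in E\}+Q(E\mid A).$$
Under $\mathrm H_\tau$, each term has conditional mean $Q(E)$ given $(W,U)$. This proves the first claim.

For the second, $G(Z^*)=G(Z)$ implies $|T_1(Z^*)-T_1(Z)|\le2\kappa\hat v$. By (4),
$$T(Z^*)-T(Z)=-(1-\gamma)\mu+O_p\big(v/\min(n_1,n_2)^{1/2}\big),$$
which is negative with probability tending to one. ∎
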